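# Exact Recovery in the Stochastic Block Model with Side Information and Linear Label Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the binary stochastic block model (SBM) with $O(\log n)$ samples per node, knowing that the communities are balanced leaves the exact recovery threshold unchanged. This paper determines which linear constraints on the labels do change it, and by how much. Every system of linear constraints, over any abelian group, has an exponent $\tau$ that is read off from its weight enumerator. Exact recovery is solvable when the Bhattacharyya exponent of a node exceeds $\tau$, and unsolvable when its Chernoff exponent is below $\tau$. For symmetric samples the two exponents agree, which gives the sharp threshold for every system. For arbitrary samples, we find the sharp threshold when the communities are counted within the groups of any fixed number of random partitions. It is a new modification of the Chernoff information, and a semidefinite program (SDP) attains it. As a consequence, a model with Chernoff exponent $I_+<1$ needs $n^{1-I_++o(1)}$ counts for exact recovery, with or without a limit on computation.**

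## I. Introduction

The stochastic block model (SBM) [1] is a random graph in which the probability of an edge depends on the hidden communities of its endpoints. Exact recovery asks for the community of every node. With two communities and edge probabilities $a\frac{\log n}{n}$ and $b\frac{\log n}{n}$, the threshold is $(\sqrt a-\sqrt b)^2=2$ [2], [3], and semidefinite programming attains it [4].

Data attached to the nodes lower this threshold. With $O(\log n)$ samples per node, the condition becomes $I_+>1$, where $I_+=\max_\lambda I(\lambda)$ is a Chernoff information [5]. Sharp thresholds and efficient algorithms are now known for many kinds of node data [6]–[9]. In these works, each piece of side information concerns a single label.

Sima, Zhao, and Huang [10] added one piece of information about the labels jointly: the communities have equal sizes. They found that the threshold remains $I_+>1$, gave an SDP that attains it, and asked whether the SDP extends to other settings. Their finding raises the question of when joint information about the labels is useful at all. Such information is common. Individual votes are secret while totals by district are published, and a survey may report totals by region, by employer, and by date of birth. In this paper, the estimator is given the graph, the samples, and an arbitrary linear statistic of the labels.

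The contributions are the following.

1. **Every linear constraint system (Theorem 1).** We define an exponent $\tau$ through the weight enumerator of the system. Exact recovery is solvable if $I(\frac12)>\tau$ and unsolvable if $I_+<\tau$. For symmetric samples $I(\frac12)=I_+$, so this is a sharp threshold. No assumption is made on the constraints.

2. **Count tables with arbitrary samples (Theorem 2).** Suppose that the nodes are partitioned at random in $d$ ways, into $n^g$ groups each time, and that the community counts in all groups are known. The sharp condition is
$$\max_{0\le\lambda\le1}\Big\{I(\lambda)+g\min\{1,\,d\lambda,\,d(1-\lambda)\}\Big\}>1 .$$
The theorem also covers partitions with different numbers of groups. It shows that both bounds in Theorem 1 are attained.

3. **Efficient algorithms (Theorems 3 and 4).** The SDP of [10], with the counts added as constraints, attains the threshold of Theorem 2. This holds even for $d\ge3$, where finding a labeling with prescribed counts includes three-dimensional matching in the worst case. For every totally unimodular system, a linear program attains the bound of Theorem 1.

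The threshold and the SDP guarantee of [10] are the case $g=0$.

Balance within groups has been studied in the SBM as a fairness requirement, with consistency guarantees [11]. Recovering labels from counts alone is the pooled data problem [12], and [13] studies an SBM in which the edges are aggregated. We know of no earlier sharp threshold for the SBM under general label constraints.

Several of our tools have precedents. For binary linear codes, the weight enumerator was bounded in terms of erasure performance in [14], [15]. Lemma 3 is an inequality of this kind for all abelian groups. Its relation-free sets are the quasi-independent sets of harmonic analysis [16], and its proof adapts the comparison inequality for random-cluster measures [17]. Lemma 2 follows the converse technique of [2], Lemma 4 is McDiarmid's coupling [18], and Lemma 5 is related to the expander analysis of $\ell_1$ recovery [19].

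Section II gives the model and two lemmas. Sections III and IV establish the thresholds, and Section V gives the algorithms. Section VI contains examples, and Section VII concludes.

## II. Preliminaries

Let $n$ be even and let $Y$ be uniform on $\{y\in\{\pm1\}^n:\sum_iy_i=0\}$. Given $Y$, the graph has independent edges and adjacency matrix $A$. Nodes with equal labels are joined with probability $p=a\frac{\log n}{n}$ and other pairs with probability $q=b\frac{\log n}{n}$, where $a>b>0$ are fixed.

Given $Y$, and independently of the graph, node $i$ has $m$ i.i.d. samples $X^i_1,\dots,X^i_m$, drawn from $P_+$ if $Y_i=1$ and from $P_-$ otherwise. Here $m/\log n\to\gamma>0$, and $P_+\ne P_-$ are fixed distributions with full support on a finite alphabet. This is the model of [10]. The letter $K$ denotes constants that do not depend on $n$, and $(x)_+=\max\{x,0\}$.

A *constraint system* is a list $v_1,\dots,v_n$ of elements of an abelian group, which may depend on $n$. The estimator knows the list and is told
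$$v(Y)=\sum_{i:\,Y_i=1}v_i .$$
Counts, weighted sums, and parities are examples. Since $Y$ is balanced, replacing $v_i$ by $(1,v_i)$, with the first coordinate in $\mathbb Z$, reveals nothing new. We always assume that this has been done.

**Definition 1 (Exact recovery).** *Exact recovery is solvable if some estimator $\hat Y(A,X,v(Y))$ has error probability $P_e=P(\hat Y\ne Y)\to0$.*

**Definition 2 (Exponent of a system).** *A relation is a nonzero $z\in\{-1,0,1\}^n$ with $\sum_iz_iv_i=0$. Let $|z|$ be the size of its support, and let*
$$W(\theta)=\sum_{\text{relations }z}\theta^{|z|}.$$
*The exponent $\tau$ of the system is defined by $W(n^{-\tau})=1$. If there is no relation, then $\tau=0$.*

A relation has equally many positive and negative entries. Hence $|z|\ge2$, and
$$W(c\theta)\ge c^2W(\theta)\qquad\text{for }c\ge1. \tag{1}$$
Also $W(\theta)\le(1+2\theta)^n-1$, so $\tau\le1+o(1)$. We say that $z$ *agrees with* a vector $y$ if $z_i=y_i$ on the support of $z$. The labelings $y'\ne y$ with $v(y')=v(y)$ are exactly the vectors $y-2z$, where $z$ is a relation that agrees with $y$.

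For real $\lambda$, define
$$I(\lambda)=\frac{a+b-a^{1-\lambda}b^\lambda-a^\lambda b^{1-\lambda}}2-\gamma\log\sum_xP_+(x)^{1-\lambda}P_-(x)^\lambda .$$
This function is strictly concave and vanishes at $0$ and $1$. Let $\lambda^*\in(0,1)$ be its maximizer. Then $I_+=I(\lambda^*)$ is the Chernoff exponent of [5], [10], and $I(\frac12)$ is the Bhattacharyya exponent. We call the samples *symmetric* if $\lambda^*=\frac12$. This holds, for example, if a permutation of the alphabet exchanges $P_+$ and $P_-$. Exchanging the names of the communities replaces $I(\lambda)$ by $I(1-\lambda)$.

Put $h_i=\sum_j\log\frac{P_+(X^i_j)}{P_-(X^i_j)}$ and $w=\log\frac{p(1-q)}{q(1-p)}$. Up to an additive constant, the log likelihood of a balanced $y$ is
$$\tfrac12h^Ty+\tfrac w4y^TAy . \tag{2}$$
Maximizing (2) subject to $v(y)=v(Y)$ minimizes $P_e$. Therefore, if with high probability some labeling with the same statistic is strictly more likely than $Y$, then $P_e\to1$ for every estimator.

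The *score* of node $i$ is $\ell_i=Y_i(h_i+w(AY)_i)$. Given $Y$, it is a sum of independent terms. Multiplying their moment generating functions gives, for each fixed real $u$,
$$\mathbb E[e^{-u\ell_i}\mid Y]=\begin{cases}n^{-I(u)+o(1)},&Y_i=1,\\ n^{-I(1-u)+o(1)},&Y_i=-1.\end{cases} \tag{3}$$
For fixed $\lambda\in(0,1)$, let $\lambda_i=\lambda$ if $Y_i=1$ and $\lambda_i=1-\lambda$ otherwise. Define
$$J_i=I(\lambda)-\frac{\lambda_i\ell_i}{\log n},\qquad \kappa=\frac{a-b}2\log\frac ab . \tag{4}$$

**Lemma 1.** *Conditionally on $Y$, the following hold.*

*(a) Uniformly over node sets $U$, we have $\mathbb E\,n^{\sum_{i\in U}J_i}\le n^{|U|(K|U|/n+o(1))}$.*

*(b) There are constants $\Delta,c_0>0$ such that, with high probability, every node has $\ell_i\ge-2\log n$, and all but at most $n^{1-c_0}$ nodes have $\ell_i\ge(\kappa+\Delta)\log n$.*

*Proof.* (a) By (3), $\mathbb E\,n^{J_i}=n^{o(1)}$. Both the joint expectation and the product of the individual expectations factor over samples and node pairs. Their factors differ only for pairs inside $U$, and each such factor is $\exp(O(\log n/n))$.

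(b) Taking $u=1$ in (3) gives $P(\ell_i<-2\log n)\le n^{-2+o(1)}$. Next, $I'(0)=\kappa+\gamma D(P_+\|P_-)$ and $-I'(1)=\kappa+\gamma D(P_-\|P_+)$. Choose $\Delta>0$ with $\kappa+\Delta$ below both numbers. Taking a small $u>0$ in (3) gives $P(\ell_i<(\kappa+\Delta)\log n)\le n^{-2c_0}$ for some $c_0>0$. Markov's inequality finishes the proof. □

The next lemma supplies the misleading nodes used in both converses.

**Lemma 2.** *Fix $\lambda\in(0,1)$, put $t=I'(\lambda)$, and fix*
$$0\le\alpha_+<1-I(\lambda)+\lambda t,\qquad 0\le\alpha_-<1-I(\lambda)-(1-\lambda)t. \tag{5}$$
*From $(Y,A,X)$ and auxiliary randomness one can construct, on an event $\mathcal E$ of probability $1-o(1)$, sets $B_\pm\subset\{i:Y_i=\pm1\}$ of sizes $\lceil n^{\alpha_\pm}\rceil$ with two properties.*

*(a) Flipping the labels of any nonempty $S\subset B_+\cup B_-$ with $|S\cap B_+|=|S\cap B_-|$ strictly increases (2).*

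*(b) Given $\mathcal E$, the pair $(B_+,B_-)$ is uniform among pairs of disjoint sets of these sizes.*

*Proof.* Choose $\eta\in(0,1)$ so that (5) still holds with $\alpha_\pm+3\eta$. Let $H$ consist of $\lfloor n^{1-\eta}\rfloor$ uniformly chosen nodes from each community. For large $K$ we have $n(|H|p)^K\to0$, so with high probability every node has at most $K$ neighbors in $H$.

For $i\in H$, let $\ell_i'=Y_i(h_i+w\sum_{j\notin H}A_{ij}Y_j)$. Given $Y$ and $H$, these variables are independent and satisfy (3).

We use the Gärtner–Ellis lower bound [20, Thm. 2.3.6]. If $\log_n\mathbb Ee^{u\xi_n}\to\Lambda(u)$, with $\Lambda$ finite and differentiable on $\mathbb R$, then $\xi_n/\log n$ falls in any fixed neighborhood of $\Lambda'(u)$ with probability at least $n^{\Lambda(u)-u\Lambda'(u)-o(1)}$. In our case:

- If $Y_i=1$, then $\ell_i'/\log n$ is near $I'(u)$ with probability at least $n^{-I(u)+uI'(u)-o(1)}$. Take $u$ slightly above $\lambda$.
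- If $Y_i=-1$, then $\ell_i'/\log n$ is near $-I'(u)$ with probability at least $n^{-I(u)-(1-u)I'(u)-o(1)}$. Take $u$ slightly below $\lambda$.

Since $I'$ is continuous and strictly decreasing, there is $\eta'>0$ for which the number of nodes $i\in H$ with label $\pm1$ and
$$\ell_i'<(Y_it-\eta')\log n$$
is binomial with mean at least $n^{\alpha_\pm+\eta}$. With high probability there are enough such nodes, and we choose $B_\pm$ uniformly among them.

For $S$ as in (a), we have $\sum_{i\in S}Y_it=0$. Flipping $S$ therefore changes (2) by
$$-\sum_{i\in S}\ell_i'-w\sum_{i\in S,\ j\in H\setminus S}A_{ij}Y_iY_j\ \ge\ |S|(\eta'\log n-wK)>0 .$$
Property (b) holds because the model and the construction are invariant under permutations of the nodes. □

## III. Sharp Threshold for Linear Constraints

**Theorem 1.** *Fix $\epsilon>0$. The following hold uniformly over all constraint systems.*

*(a) If $I(\frac12)\ge\tau+\epsilon$, then the maximum likelihood estimator has $P_e\to0$.*

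*(b) If $I_+\le\tau-\epsilon$, then every estimator has $P_e\to1$.*

*In particular, for symmetric samples the exact recovery threshold is $I_+=\tau$.*

Part (a) is a union bound. The substance of the theorem is that, for symmetric samples, the union bound gives the correct threshold however the relations overlap. The next two lemmas explain this.

### A. Relations in a Random Set

Let $R_\theta$ contain each node independently with probability $\theta$. Call a set *free* if it contains the support of no relation, and let $f(\theta)=P(R_\theta\text{ is free})$.

**Lemma 3.** *For every constraint system and every $0<\theta\le1$,*
$$1-W(\theta)\le f(\theta)\le\frac1{1+W(\theta/4)} .$$

*Proof.* The first inequality is the union bound. For the second, fix a node set $S$, let $\xi,\xi'$ be independent and uniform on $\{0,1\}^S$, and put
$$N(S)=2^{|S|}\,P\Big(\sum_{i\in S}\xi_iv_i=\sum_{i\in S}\xi_i'v_i\Big).$$
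Since $P(\xi-\xi'=z)=2^{-|S|-|z|}$, we have
$$N(S)=1+\sum_{\text{relations }z\text{ supported in }S}2^{-|z|}.$$
Thus $N(S)=1$ for free $S$, and $\mathbb EN(R_{\theta/2})=1+W(\theta/4)$.

The probability in the definition of $N(S)$ is the squared $\ell_2$ norm of the law of $\sum_{i\in S}\xi_iv_i$. Adding a node to $S$ averages this law with one of its translates, which cannot increase the norm. Hence
$$N(S\cup\{i\})\le2N(S). \tag{6}$$

Consider the probability measure
$$\nu(S)=\frac{P(R_{\theta/2}=S)\,N(S)}{1+W(\theta/4)} .$$
By (6), under $\nu$ the probability that $i\in S$, given the status of all other nodes, is at most $\frac{\theta}{1-\theta/2+\theta}\le\theta$. By averaging, the same bound holds given only the status of nodes $1,\dots,i-1$. Revealing the nodes in order, we can couple $S\sim\nu$ with $R_\theta$ so that $S\subset R_\theta$. Subsets of free sets are free, so
$$f(\theta)\le\nu(S\text{ is free})=\frac{f(\theta/2)}{1+W(\theta/4)}\le\frac1{1+W(\theta/4)}. \qquad\square$$

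A relation causes an error only if its signs agree with the labels. This requirement costs at most a factor of two in the density.

**Lemma 4.** *Let $\sigma\in\{-1,0,1\}^n$ have independent entries with $P(\sigma_i=1)=P(\sigma_i=-1)=\theta\le\frac12$. With probability at least $1-f(\theta)$, some relation agrees with $\sigma$.*

*Proof.* Give each node, independently, a set of permitted signs, and consider the event that some relation uses only permitted signs. Under the first rule, a node permits both signs with probability $\theta$ and neither otherwise. If all nodes follow this rule, the event has probability $1-f(\theta)$. Under the second rule, node $i$ permits only $\sigma_i$, and nothing if $\sigma_i=0$.

Switch the nodes from the first rule to the second, one at a time. When switching node $i$, condition on all other nodes. Either the event does not depend on node $i$, or it occurs exactly when $i$ permits a sign from some nonempty set. In the latter case its probability is $\theta$ under the first rule and at least $\theta$ under the second. So no switch decreases the probability. □

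### B. Proof of Theorem 1

(a) Condition on $Y=y$, and let $y'$ differ from $y$ at $r$ nodes. The probability that $y'$ is at least as likely as $y$ is bounded by the Bhattacharyya coefficient of the two data distributions. Exactly $r(n-r)$ node pairs change their edge probability. With $\beta=\sum_x\sqrt{P_+(x)P_-(x)}<1$, the coefficient is therefore at most
$$\exp\big(-\tfrac12r(n-r)(\sqrt p-\sqrt q)^2\big)\,\beta^{mr}. \tag{7}$$
For a small constant $\delta>0$, all $r\le\delta n$, and large $n$, this is at most $n^{-r(\tau+\epsilon/2)}$. Each competitor with $v(y')=v(y)$ corresponds to a relation. By (1), those with $r\le\delta n$ contribute at most $W(n^{-\tau-\epsilon/2})\le n^{-\epsilon}$ in total. The remaining ones contribute at most $2^n\beta^{m\delta n}\to0$.

(b) Put $\alpha=1-I_+-\epsilon/4$ and $\theta=n^{-I_+-\epsilon/2}$. We have $\alpha>0$ because $\tau\le1+o(1)$. By (1), $W(\theta/4)\ge n^\epsilon/16$. Lemmas 3 and 4 show that, with high probability, some relation agrees with $\sigma$.

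The expected number of entries of $\sigma$ of each sign is $n^{\alpha-\epsilon/4}$. So with high probability we can enlarge $\{i:\sigma_i=1\}$ and $\{i:\sigma_i=-1\}$ at random to disjoint sets of size $\lceil n^\alpha\rceil$. By symmetry, the resulting pair is uniform. Hence a uniform pair of such sets contains, with high probability, the positive and negative parts of a relation.

Now apply Lemma 2 with $\lambda=\lambda^*$, so that $t=0$, and with $\alpha_\pm=\alpha$. With high probability, some relation has its positive part in $B_+$ and its negative part in $B_-$. Flipping its support preserves $v(Y)$ and strictly increases the likelihood. □

**Remark 1.** Theorem 1 also holds for $\gamma=0$, provided $m\ge1$. The samples then serve only to fix the global sign, and the threshold is
$$(\sqrt a-\sqrt b)^2=2\tau .$$
Only the last step of (a) changes. For $\delta n<r<(1-\delta)n$, the first factor of (7) is $e^{-\Omega(n\log n)}$. For $r\ge(1-\delta)n$, there are at most $(e/\delta)^{\delta n}$ competitors, each contributing at most $\beta^{(1-\delta)n}$, and the total vanishes for small $\delta$.

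## IV. Sharp Threshold for Count Tables

For asymmetric samples, Theorem 1 leaves an interval. We now locate the threshold for a natural family of systems.

Fix $d\ge1$ and $1\ge g_1\ge\dots\ge g_d\ge0$, and set $g_2=0$ if $d=1$. For each $j\le d$, the $j$th *table* places every node uniformly in one of $G_j=\lceil n^{g_j}\rceil$ groups. The placements are independent of each other and of $(Y,A,X)$. The estimator knows the groups and is told $b_T=\sum_{i\in T}Y_i$ for every group $T$ of every table. Probabilities now include the random placements. Define
$$s(\rho)=\sum_{j=1}^d(g_j-\rho)_+,\qquad \Phi(\lambda)=\min_{\rho\ge0}\big\{\rho+\min\{\lambda,1-\lambda\}\,s(\rho)\big\}. \tag{8}$$

**Theorem 2.** *Let $I^\star=\max_{0\le\lambda\le1}\{I(\lambda)+\Phi(\lambda)\}$. If $I^\star>1$, exact recovery is solvable in polynomial time. If $I^\star<1$, every estimator has $P_e\to1$.*

**Remark 2.** If all $g_j$ equal $g$, then $\Phi(\lambda)=g\min\{1,d\lambda,d(1-\lambda)\}$. In general $\Phi$ is largest at $\frac12$, where it equals $\frac{g_1+g_2}2$. For symmetric samples, therefore, $I^\star=I_++\frac{g_1+g_2}2$, and only the two finest tables matter. For asymmetric samples, further tables can help by allowing $\lambda$ to move toward $\lambda^*$.

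**Corollary 1.** *Let $I_+<1$ and $0\le g\le1$. If $g<1-I_+$, then the counts in any $n^g$ prescribed node sets leave $P_e\to1$. If $g>1-I_+$, then $O(n^g)$ counts suffice for exact recovery in polynomial time.*

*Proof.* Suppose that $M\le n^g$ counts are given. Any set of more than $(M+1)\log_2(n+1)$ nodes has two distinct subsets with the same size and the same counts, so it is not free. Thus $f(n^{g-1+\eta})\to0$ for every small $\eta>0$. Lemma 3 and (1) give $\tau\ge1-g-o(1)$, and Theorem 1(b) applies.

For the second claim, take $d\ge1/\min\{\lambda^*,1-\lambda^*\}$ tables with $g_j=g$. Then $I^\star=I_++g>1$. □

### A. Proof of Theorem 2

Achievability is Theorem 3 below. Here we assume $I^\star<1$.

Let $\lambda$ maximize $I+\Phi$. It lies in $(0,1)$, since $I+\Phi$ is positive there and zero at the endpoints. Put $t=I'(\lambda)$ and $\mu=1-\lambda$. Exchanging the communities if necessary, we may assume that $\lambda>\frac12$, or that $\lambda=\frac12$ and $t\ge0$.

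The minimizers of the convex function $\rho\mapsto\rho+\mu s(\rho)$ form a compact interval $\mathcal R$. The one-sided derivatives in $\mu$ of the minimum value are $\min_{\mathcal R}s$ and $\max_{\mathcal R}s$. If $\lambda>\frac12$, optimality of $\lambda$ places $t$ between these two numbers. If $\lambda=\frac12$, it gives $t\le\max_{\mathcal R}s$; moreover $g_2\in\mathcal R$ and $s(g_2)=g_1-g_2$. Since $s$ is continuous, one of the two cases below occurs.

Both cases use the following fact. If a map on a finite set $\Omega$ takes at most $M$ values, then a uniform element of $\Omega$ shares its value with another element with probability at least $1-M/|\Omega|$.

*Case 1: $t=s(\rho)$ for some $\rho\in\mathcal R$.* The assumption $I^\star<1$ reads $\rho<1-I(\lambda)-\mu t$. Adding $t$ gives $\rho+s(\rho)<1-I(\lambda)+\lambda t$. So Lemma 2 applies with $\alpha_-=\rho$ and some $\alpha_+>\rho+s(\rho)$.

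Let $r=\lceil n^\rho\rceil$, and condition on $\mathcal E$, the tables, and $B=B_+\cup B_-$. Then $B_-$ is uniform among the $r$-subsets of $B$, of which there are at least
$$(|B|/r)^r\ge n^{r(\alpha_+-\rho-o(1))}.$$
The vector of group counts of an $r$-set takes at most
$$\prod_j\binom{G_j+r-1}{r}\le\prod_j\Big(\frac{e(G_j+r)}r\Big)^r=n^{r(s(\rho)+o(1))}$$
values. Hence, with high probability, another $r$-subset $B'$ of $B$ has the same group counts as $B_-$. Flipping the symmetric difference of $B_-$ and $B'$ preserves every $b_T$. By Lemma 2, it increases the likelihood.

*Case 2: $\lambda=\frac12$ and $0\le t<g_1-g_2$.* Now $I(\frac12)+\frac{g_1+g_2}2<1$. The upper limits in (5) are $\bar\alpha_\pm=1-I(\frac12)\pm\frac t2$. They satisfy
$$\bar\alpha_++\bar\alpha_->g_1+g_2,\qquad\bar\alpha_+\ge\bar\alpha_->g_2 .$$
Since $g_1>g_2$, we can choose $0<\alpha_\pm<\min\{\bar\alpha_\pm,g_1\}$ with $\zeta:=\alpha_++\alpha_--g_1>g_2$. Apply Lemma 2 with these values.

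With high probability, $B_+$ meets at least $n^{\alpha_+}/2$ groups of the first table. Reveal the first-table groups of the nodes of $B_-$ one at a time. Whenever a node falls into one of those groups that has not yet been used, pair it with a node of $B_+$ there. Until $n^{\alpha_+}/4$ pairs are formed, each step succeeds with probability at least $n^{\alpha_+-g_1}/8$. Since $0<\zeta<\alpha_+$, with high probability we obtain $N=\lfloor n^\zeta/16\rfloor$ disjoint pairs.

Generate the remaining placements of these nodes as follows. For each pair, draw two independent vectors of placements in tables $2,\dots,d$, and let a fair coin decide which vector goes to the node of $B_+$. Given the vectors, the group counts of the positive paired nodes are a function of the $N$ coins. This function takes at most $(n+1)^{G_2+\dots+G_d}=2^{o(N)}$ values.

With high probability, a different coin sequence therefore gives the same counts. Exchange the two labels in each pair where the sequences differ. This preserves every $b_T$ and, by Lemma 2, increases the likelihood. □

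## V. SDP Relaxation

We add the counts to the SDP of [10]. The variable is a symmetric matrix $V$ indexed by $\{0,1,\dots,n\}$:
$$\begin{aligned}\max_V\ \ &\Psi(V)=\sum_{i=1}^nh_iV_{0i}+\frac w2\sum_{i,j=1}^nA_{ij}V_{ij}\\ \text{s.t.}\ \ &V\succeq0,\quad V_{ii}=1,\quad\sum_{j=1}^nV_{ij}=0\quad(0\le i\le n),\\ &\sum_{i\in T}V_{0i}=b_T\quad\text{for every group }T.\end{aligned} \tag{9}$$

**Theorem 3.** *If $I^\star>1$, then with high probability $V^*=(1,Y)(1,Y)^T$ is the unique optimal solution of (9).*

When $I_+<1$, polynomially many nodes have negative scores, so the node-by-node certificate of [10] is not available. We instead bound all feasible directions at once.

### A. An Entropy Inequality

A *ranking* $r$ numbers the groups of table $j$ from $1$ to $G_j$, for each $j$. For a group $T$ of table $j$, put $\omega_T=\log_n(G_j/r(T))\in[0,1]$. For $x\in[0,\infty)^n$, write $x(S)=\sum_{i\in S}x_i$ and $\rho_i=\log_n(1/x_i)$. Terms with $x_i=0$ and empty groups are omitted. Sums over $T$ run over the groups of all tables.

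**Lemma 5.** *Fix $\lambda\in(0,1)$ and $\eta>0$, and let $J_i$ be as in (4). With high probability, every ranking and every $x\ge0$ with $\sum_ix_i\le2$ satisfy*
$$\sum_ix_i(J_i+\rho_i-1)+\sum_T\Big(x(T)-\max_{i\in T}x_i\Big)\omega_T\le3\eta . \tag{10}$$

*Proof.* We first show that, with high probability, every ranking and every node set $U$ of size $u\ge1$ satisfy
$$\sum_{i\in U}J_i+u(\log_nu-1)+\sum_T(|U\cap T|-1)_+\,\omega_T\le\eta u . \tag{11}$$

Fix $U$ and a table $j$, and let
$$F_j=\max_r\prod_{T\text{ in table }j}\big(G_j/r(T)\big)^{(|U\cap T|-1)_+}.$$
Take a maximizing ranking. For each $i\in U$, record the integer $k_i=\lfloor\log_2r(T)\rfloor$, where $T$ is its group. Also record whether $i$ is the *first* node of $U$ in that group. There are at most $(2+2\log_2n)^u$ possible records, and in each of them at most $2^k$ first nodes have $k_i=k$.

A given record can occur only if every other node $i$ falls into the group of an earlier first node with the same value $k_i$. Revealing the placements in order, we see that this has probability at most $\prod(2^{k_i}/G_j)$, where the product is over the nodes that are not first. When the record occurs, $F_j\le\prod(G_j/2^{k_i})$ over the same nodes. Summing over records gives
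$$\mathbb EF_j\le(2+2\log_2n)^u .$$

Choose $\delta>0$ with $K\delta\le\eta/2$, where $K$ is the constant of Lemma 1(a). The tables are independent of each other and of the scores. By Markov's inequality, the probability that (11) fails for some $U$ with $u\le\delta n$ is at most
$$\sum_{u\ge1}\binom nu\Big(\frac un\Big)^un^{u(-\eta/2+o(1))}\le\sum_{u\ge1}\big(e\,n^{-\eta/2+o(1)}\big)^u\to0 .$$
For $u>\delta n$, the same computation without the scores bounds the last two terms on the left of (11) by $\eta u/2$. Moreover, Jensen's inequality gives $\mathbb E(J_i)_+\le\log_n(1+\mathbb En^{J_i})=o(1)$. So with high probability $\sum_i(J_i)_+\le\eta\delta n/2$. This proves (11).

Now apply (11) to the level sets $U_c=\{i:x_i>c\}$ and integrate over $c>0$. The right side gives at most $2\eta$, and
$$\int_0^\infty(|U_c\cap T|-1)_+\,dc=x(T)-\max_{i\in T}x_i .$$
Number the nodes so that $x_1\ge x_2\ge\cdots$, and put $\bar x=\sum_ix_i\le2$. Using $u\log u\ge\sum_{i\le u}\log i$ and then Jensen's inequality,
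$$\int_0^\infty|U_c|\log_n|U_c|\,dc\ge\sum_ix_i\rho_i-\sum_ix_i\log_n\frac1{i\,x_i}\ge\sum_ix_i\rho_i-\bar x\log_n\frac{1+\log n}{\bar x}.$$
The last term is $o(1)$ uniformly in $x$, and (10) follows. □

### B. Proof of Theorem 3

Condition on $Y=y$. A feasible $V$ is the Gram matrix of unit vectors $u_0,\dots,u_n$ with $\sum_{i\ge1}u_i=0$. Put
$$e_i=u_i-y_iu_0,\qquad x_i=\tfrac12\|e_i\|^2=1-y_iV_{0i}.$$
Then $\sum_ie_i=0$, and $V=V^*$ if and only if $x=0$. The count constraints become
$$x\ge0,\qquad\sum_{i\in T}y_ix_i=0\quad\text{for every group }T. \tag{12}$$
Since $V_{ij}=y_iy_j(1-x_i-x_j)+\langle e_i,e_j\rangle$, we have
$$\Psi(V)-\Psi(V^*)=-\sum_i\ell_ix_i+\frac w2\sum_{i,j}A_{ij}\langle e_i,e_j\rangle .$$
Here $\mathbb EA=\frac{p-q}2yy^T+\frac{p+q}2\mathbf 1\mathbf 1^T-p\,\mathrm{Id}$. For independent edges with probabilities at most $a\frac{\log n}n$, [21, Thm. 5.2] gives $\|A-\mathbb EA\|\le K\sqrt{\log n}$ with high probability. Also $\|\sum_iy_ie_i\|^2\le2(\sum_i\sqrt{x_i})^2$. Therefore
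$$\frac{\Psi(V^*)-\Psi(V)}{\log n}\ge\Theta(x)-o(1)\sum_ix_i,\qquad \Theta(x):=\sum_i\frac{\ell_ix_i}{\log n}-\frac\kappa n\Big(\sum_i\sqrt{x_i}\Big)^2 .$$

By (12), the two communities carry the same total weight. Since $\Theta$ is homogeneous of degree one, we may rescale a nonzero $x$ so that each carries weight $1$. It suffices to bound $\Theta(x)$ below by a positive constant for all such $x$.

Choose $\lambda\in(0,1)$ with $\epsilon:=I(\lambda)+\Phi(\lambda)-1>0$. Exchanging the communities if necessary, assume $\mu:=1-\lambda\le\frac12$. Let $\eta\in(0,c_0)$ be a small constant. We work on the events of Lemma 1(b) and Lemma 5, and on the event that every group of table $j$ has at most $n^{1-g_j}\log^2n$ nodes, for each $j$. All hold with high probability. Divide the nodes into the *light* set $\mathcal L=\{i:x_i\le n^{\eta-1}\}$ and its complement, the *heavy* set $\mathcal H$.

*Light nodes.* Since $|\mathcal H|\le2n^{1-\eta}$, the Cauchy–Schwarz inequality on each of the two sets gives
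$$\frac1n\Big(\sum_i\sqrt{x_i}\Big)^2\le\Big(\sqrt{x(\mathcal L)}+2n^{-\eta/2}\Big)^2=x(\mathcal L)+o(1).$$
By Lemma 1(b), the light nodes with score below $(\kappa+\Delta)\log n$ have total weight at most $n^{\eta-c_0}=o(1)$. Hence
$$\Theta(x)\ge\Delta\,x(\mathcal L)+\sum_{i\in\mathcal H}\frac{\ell_ix_i}{\log n}-o(1). \tag{13}$$

*Group weights.* By (12), each community has weight $\pi_T=x(T)/2$ inside a group $T$. In particular, $x_i\le\pi_T$ for $i\in T$. The $\pi_T$ sum to $1$ over each table. Rank the groups by decreasing $\pi_T$, so that $r(T)\le1/\pi_T$. For a node $i$ in a group $T$ of table $j$, it follows that $\omega_T\ge(g_j-\rho_i)_+$.

Let $\mathcal H_\pm$ be the heavy nodes with label $\pm1$, and define
$$\Gamma=\sum_T\pi_T\omega_T,\qquad E_\pm=\sum_{i\in\mathcal H_\pm}x_i(I(\lambda)+\rho_i-1),\qquad Q_\pm=\sum_{i\in\mathcal H_\pm}x_i(J_i+\rho_i-1).$$
For either sign,
$$\Gamma=\sum_{i:\,y_i=\pm1}x_i\sum_{T\ni i}\omega_T\ge\sum_{i\in\mathcal H_\pm}x_i\,s(\rho_i).$$
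Since $x_i\le1$, we have $\rho_i\ge0$, and (8) gives $\rho_i+\mu s(\rho_i)\ge\Phi(\lambda)$. Consequently
$$E_\pm+\mu\Gamma\ge\epsilon\,x(\mathcal H_\pm). \tag{14}$$

*Heavy nodes.* Apply (10) to the restriction of $x$ to $\mathcal H$. The coefficient of $\omega_T$ is then at least $\pi_T-x(T\cap\mathcal L)$. In each table, the groups with $\omega_T>2\eta$ contain at most $2n^{1-2\eta}\log^2n$ nodes in total, so their light nodes have weight $o(1)$. Thus $\sum_Tx(T\cap\mathcal L)\omega_T\le4d\eta+o(1)$, and for large $n$,
$$Q_++Q_-+\Gamma\le(4d+4)\eta .$$
Applying (10) to the restriction of $x$ to $\mathcal H_-$, and dropping the nonnegative second sum, gives $Q_-\le3\eta$. Since $\mu\le\lambda$,
$$\frac{Q_+}\lambda+\frac{Q_-}\mu=\frac{Q_++Q_-}\lambda+\Big(\frac1\mu-\frac1\lambda\Big)Q_-\le-\frac\Gamma\lambda+K\eta ,$$
where $K$ depends only on $d$ and $\lambda$. Using (4), the identity $\frac1\lambda=\frac\mu\lambda+1$, and (14), we obtain
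$$\begin{aligned}\sum_{i\in\mathcal H}\frac{\ell_ix_i}{\log n}&=\frac{E_+-Q_+}\lambda+\frac{E_--Q_-}\mu\\&\ge\frac{E_++\mu\Gamma}\lambda+\frac{E_-+\mu\Gamma}\mu-K\eta\ \ge\ \epsilon\,x(\mathcal H)-K\eta .\end{aligned}$$
Together with (13), this gives $\Theta(x)\ge2\min\{\Delta,\epsilon\}-K\eta-o(1)$. For small $\eta$, the right side is bounded below by a positive constant. □

### C. Totally Unimodular Systems

The last result needs no randomness in the constraints. It covers the counts in any two partitions, and more generally in any two hierarchies of nested groups, because the incidence matrix of a union of two laminar families is totally unimodular [22].

**Theorem 4.** *Suppose that the $v_i$ are the columns of a totally unimodular matrix, and that $I(\frac12)\ge\tau+\epsilon$ for a fixed $\epsilon>0$. Let $L=h+wA\,\mathrm{sign}(h)$. With high probability, $Y$ is the unique maximizer of $L^Tu$ over $u\in[-1,1]^n$ subject to $\sum_i\frac{1+u_i}2v_i=v(Y)$.*

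*Proof.* Condition on $Y=y$. We have $P(y_ih_i\le0)\le\beta^m$, so with high probability $\mathrm{sign}(h)$ has at most $n^{1-c}$ wrong entries, for some $c>0$. The set of wrong entries is independent of $A$. As in Lemma 2, with high probability every node has $O(1)$ neighbors in this set. Hence $y_iL_i=\ell_i+O(1)$ for all $i$.

Put $\epsilon'=\min\{\epsilon,\kappa\}/2$. We claim that, with high probability, every relation $z$ satisfies
$$\sum_{i:\,z_i\ne0}\ell_i>\epsilon'|z|\log n .$$
For $|z|\le\delta n$ with $\delta$ small, Lemma 1(a) with $\lambda=\frac12$ bounds the failure probability by $n^{-|z|(\tau+\epsilon/3)}$. These bounds sum to $o(1)$ by (1). For $|z|>\delta n$, the claim follows from Lemma 1(b). Thus $L^Tz>0$ for every relation that agrees with $y$.

If $u\ne y$ is feasible, then $y-u$ is a nonzero kernel vector whose nonzero entries have the signs of $y$. Every kernel vector is a sum of support-minimal kernel vectors whose signs conform to its own. For a totally unimodular matrix, these are multiples of $\{-1,0,1\}$ vectors [23]. So $y-u$ is a positive combination of relations that agree with $y$, and $L^T(y-u)>0$. □

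## VI. Examples

By Lemma 3 and (1), $n^{-\tau}$ is within a constant factor of the density at which a random set is free with probability $\frac12$. This makes $\tau$ easy to compute.

*One arbitrary partition.* Let the groups have sizes $n_T$, and suppose $M=\sum_Tn_T(n_T-1)>0$. A set is free exactly when it meets each group at most once. Hence $W(\theta)\ge M\theta^2$ and $1-f(\theta)\le M\theta^2/2$, which give
$$\tau=\tfrac12\log_nM+o(1).$$
A single group gives $\tau\to1$, as in [10]. One group of size $n^{1-c}$, with all other groups singletons, gives $\tau\to1-c$, matching the threshold for partially revealed labels in [6]. Groups of size two give $\tau\to\frac12$.

*Two arbitrary partitions.* Regard each node as an edge joining its two groups in a bipartite multigraph. The free sets are the forests, so $n^{-\tau}$ has the order of the density at which a random subgraph acquires a cycle. If the nodes form a $\sqrt n\times\sqrt n$ array with known row and column sums, then $\tau\to\frac12$. For symmetric samples, these $2\sqrt n$ counts halve the threshold, and Theorem 4 attains it.

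*Both bounds of Theorem 1 are attained.* Take $d\ge2$ random tables with $g_j=g\in[\frac12,1)$. Comparing Theorems 1 and 2 for symmetric samples shows that $\tau\to1-g$ in probability, whatever the value of $d$. Now let the samples be asymmetric, with $I(\frac12)<1-g<I_+$.

Concavity and $I(0)=I(1)=0$ give $|I'(\frac12)|\le2I(\frac12)\le2g$. For $d=2$, the maximum defining $I^\star$ is therefore at $\lambda=\frac12$, so $I^\star=I(\frac12)+g<1$ and recovery fails. For large $d$, we have $I^\star=I_++g>1$ and the SDP succeeds. Thus no criterion based on $\tau$ alone can be sharp for asymmetric samples.

## VII. Conclusion

For symmetric samples, one exponent of the weight enumerator determines the exact recovery threshold under every system of linear label constraints. For arbitrary samples, we obtained the sharp threshold for random count tables and showed that an SDP attains it. Corollary 1 explains why the balance constraint of [10] has no effect: lowering the threshold by a constant $g$ takes $n^{g+o(1)}$ counts.

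Two questions remain open. For asymmetric samples and a general system, we have only the two bounds of Theorem 1, and a sharp criterion needs an invariant finer than $\tau$. We also do not know which systems, beyond random tables and totally unimodular ones, can be decoded efficiently at the threshold.
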